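# Exactly How Powerful Can a Regression Learning Procedure Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang (2007) bounded the metric entropy of the set of regression functions on which an arbitrary procedure attains a prescribed sequence of risks under normal errors. We determine how large this set can actually be. For normal and many other errors, and for every rate slower than $1/n$, we give upper and lower bounds that agree up to factors arbitrarily close to one in both the entropy and the radius. The leading constant is the capacity per unit energy of the error distribution. For polynomial rates slower than $1/n$, we find the order of the entropy for every bounded error density with a finite mean, and show that Yang's order persists if and only if this capacity is finite. At the rate $C/n$ with standard normal errors, the supremum of the dimension of the set is exactly $C$ for every real $C\ge1$.

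## 1 Introduction

A regression procedure can be judged by the collection of functions that it estimates well. Kerkyacharian and Picard (2002) identified such collections, called maxisets, for particular methods. Barron and Hengartner (1998) showed that sets of superefficiency are small for every method. Yang (2007) obtained a quantitative bound for every method: under standard normal errors, the functions of bounded norm whose risk is at most $Cn^{-\gamma}$ for all $n$ have packing $\epsilon$-entropy at most

$$\frac{9^{(1-\gamma)/\gamma}C^{1/\gamma}}{1-\gamma}\,\epsilon^{-2(1-\gamma)/\gamma}+O(1)\quad(\gamma<1),\qquad 2C\log\frac1\epsilon+O(1)\quad(\gamma=1).\tag{1}$$

Familiar function classes show that these orders are correct.

General results relating entropy to minimax risk likewise concern orders. Following Yang and Barron (1999), Zhao and Yang (2023) treated regular non-normal errors, and Prasadan and Neykov (2024) treated bounded star-shaped classes through local entropy. Exact relations are known for ellipsoids (Allard (2025)). These results do not tell how large the set served by a procedure can be, or what happens under irregular errors.

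We answer both questions. For example, under standard normal errors the exact replacement for the first coefficient in (1) is

$$\frac{(2C)^{1/\gamma}}{4(1-\gamma)},$$

and the exact replacement for $2C$ is $C$ when $C\ge1$. Under uniform errors even the order changes, to $\epsilon^{1-2/\gamma}$.

Section 2 contains the setting and a preliminary inequality. Section 3 states the main result and proves the upper bound. Section 4 constructs procedures that match it. The parametric rate is studied in Section 5, and a consequence for minimax risks is drawn in Section 6.

## 2 The information in one observation

We observe i.i.d. pairs $Z_i=(X_i,Y_i)$ with $Y_i=f(X_i)+\xi_i$. The error $\xi$ is independent of $X\sim P_X$, has a bounded density $h$, and satisfies $E|\xi|<\infty$. Both $P_X$ and $h$ are known. We write $\|\cdot\|$ for the $L_2(P_X)$ norm and fix a constant $A>0$.

The differential entropy $\mathrm{Ent}$ is finite for any bounded density with a finite mean. For $W$ independent of $\xi$, the mutual information is $I(W;W+\xi)=\mathrm{Ent}(W+\xi)-\mathrm{Ent}(\xi)$. Define

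$$\Psi(u)=\sup_{EW^2\le u}I(W;W+\xi),\qquad \kappa=\sup_{a\ne0}\frac{D(h(\cdot-a)\,\|\,h)}{a^2}\in(0,\infty],$$

where $D$ is the Kullback–Leibler divergence. Thus $\Psi$ is the Shannon capacity of the error distribution under an energy constraint. It is finite, nondecreasing, concave, positive for $u>0$, and zero at $0$. We have

$$\Psi(\theta u)\ge\theta\Psi(u)\quad(0\le\theta\le1),\qquad \Psi(u)\le\kappa u,\tag{2}$$

the latter because $I(W;W+\xi)\le ED(h(\cdot-W)\|h)$. The number $\kappa$ is the capacity per unit cost of Verdú (1990). For $N(0,\sigma^2)$ errors, $\Psi(u)=\frac12\log(1+u/\sigma^2)$ and $\kappa=1/(2\sigma^2)$.

Put $m=A+E|\xi|$ and $K=8\sqrt{2m\|h\|_\infty}$, and define the increasing function

$$v(d)=4d\{1+\log(1+K/d)\},\qquad d>0.$$

LEMMA 1: *Let $E|Y|\le m$. Suppose $Y$ has conditional densities $q$ and $p$ given $\sigma$-fields $\mathcal A\subset\mathcal B$ respectively, with $p\le\|h\|_\infty$. Let $\Delta=\log(p(Y)/q(Y))$. If $E\Delta\le d$, then*

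$$E\Delta^2\le v(d),\qquad Ee^{-s\Delta}\le\exp\{-sE\Delta+s^2v(d)\}\quad(0\le s\le1).$$

PROOF: The event $\Delta>t$ implies $q(Y)<\|h\|_\infty e^{-t}$. Hence $P(\Delta>t)\le2y\|h\|_\infty e^{-t}+m/y$ for every $y>0$. Optimizing over $y$ gives $P(\Delta>t)\le(K/4)e^{-t/2}$.

Let $\varphi(x)=e^{-x}-1+x\ge0$. Since $Ee^{-\Delta}\le1$, we have $E\varphi(\Delta)\le d$. Also $x^2\le(2+x_+)\varphi(x)$ for all real $x$. Thus for $T\ge0$,

$$E\Delta^2=E\min(\Delta,T)^2+\int_T^\infty2tP(\Delta>t)\,dt\le(2+T)(d+Ke^{-T/2}).$$

The choice $T=2\log(1+K/d)$ gives the first claim.

Next, $\varphi(sx)$ is at most $s^2\varphi(x)$ for $x\le0$ and at most $s^2x^2/2$ for $x\ge0$. Therefore $Ee^{-s\Delta}\le1-sE\Delta+s^2(d+v(d)/2)$, and the second claim follows from $v(d)\ge4d$. ∎

## 3 How large can the set served by a procedure be?

A procedure $\delta$ produces an estimator $\hat f_n$ at each sample size, with risk $R(f;n;\delta)=E\|f-\hat f_n\|^2$. Let $b_1\ge b_2\ge\cdots$ be positive and tend to zero, and put $b_0=A$. Following Yang (2007), consider

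$$\mathcal F_\delta=\{f:\|f\|\le A,\ R(f;n;\delta)\le b_n^2\text{ for all }n\ge1\}.$$

Let $M(\epsilon;\mathcal F)$ be the logarithm of the largest size of a subset of $\mathcal F$ whose members are more than $\epsilon$ apart. We begin with a non-asymptotic bound.

THEOREM 1: *For every procedure $\delta$, every $n\ge1$ and every $0<\eta<1$,*

$$M\Big(\frac{\sqrt2\,b_n}{1-\eta};\mathcal F_\delta\Big)\le\sum_{i=0}^{n-1}\Psi(b_i^2)+\sqrt{\frac{n\,v(\Psi(b_{n-1}^2))}{\eta}}+2\log\frac1\eta .$$

The main result shows that this bound is sharp. Define

$$\Gamma(u)=\sum_{n\ge1:\ b_n^2>u}\Psi(b_n^2),\qquad S(u)=\sum_{n\ge1:\ b_n^2>u}b_n^2 .$$

By (2), $\Gamma\le\kappa S$.

THEOREM 2: *Fix $0<\eta<1$. In (b) and (c), assume that $P_X$ is nonatomic.*

*(a) If $n\Psi(b_n^2)\to\infty$, then for all small $\epsilon$,*

$$\sup_\delta M(\epsilon;\mathcal F_\delta)\le(1+\eta)\,\Gamma\big((1-\eta)\epsilon^2/2\big).$$

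*(b) If $nb_n^2\to\infty$, then for each $0<k<\kappa$ there is a procedure $\delta$ with $M(\epsilon;\mathcal F_\delta)\ge kS((1+\eta)\epsilon^2/2)$ for all small $\epsilon$. In particular, when $\kappa<\infty$, there is a procedure such that for all small $\epsilon$,*

$$M(\epsilon;\mathcal F_\delta)\ge(1-\eta)\,\Gamma\big((1+\eta)\epsilon^2/2\big).$$

*(c) Whether or not $\kappa$ is finite, if $n\Psi(b_n^2)/\log^4(1/b_n)\to\infty$, there is a procedure with $M(\epsilon;\mathcal F_\delta)\ge\Gamma(2\epsilon^2)/100$ for all small $\epsilon$.*

COROLLARY 1: *Let $P_X$ be nonatomic and $b_n^2=Cn^{-\gamma}$ with $0<\gamma<1$. As $\epsilon\to0$, $\sup_\delta M(\epsilon;\mathcal F_\delta)$ is of exact order $\epsilon^{-2/\gamma}\Psi(\epsilon^2)$. Moreover, for finite or infinite $\kappa$,*

$$\lim_{\epsilon\to0}\ \epsilon^{2(1-\gamma)/\gamma}\sup_\delta M(\epsilon;\mathcal F_\delta)=\frac{\kappa\,(2C)^{1/\gamma}}{2(1-\gamma)} .$$

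REMARKS:

1. For standard normal errors, Yang's general bound is $M(3b_n;\mathcal F_\delta)\le\lceil\sum_{i=0}^{n-1}b_i^2+2\log2\rceil$. To first order, Theorem 1 halves the sum and replaces $3$ by $\sqrt2$. By Corollary 1, neither constant can be lowered further.

2. Sharp minimax constants over smoothness classes depend on the error through its Fisher information (Efromovich (1996)). The constant here does not. Add an independent, bounded, nondegenerate variable to a standard normal error. The Fisher information drops below one, but $\kappa$ remains $1/2$. Indeed, data processing gives $\kappa\le1/2$, and $\log h(y)=-y^2/2+O(1+|y|)$ gives the reverse inequality as $a\to\infty$.

3. The procedures in (b) and (c) do not depend on $\epsilon$. They use $h$ and $P_X$, and are not meant for practical use. When $\kappa=\infty$ we obtain the order but not the constant.

4. Bounding information by cumulative risk is the idea of Yang and Barron (1999) and Yang (2007). We replace their use of Fano's inequality by a variance argument of the kind used for strong converses in channel coding; see Polyanskiy and Verdú (2014). Related sharpenings of Fano's method appear in Venkataramanan and Johnson (2018) and Liu, van Handel and Verdú (2020).

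EXAMPLE 1: Let $\xi$ be uniform on $[-\frac12,\frac12]$ and $u\le\frac14$. A random sign $W=\pm\sqrt u$ is revealed with probability $2\sqrt u$, so $\Psi(u)\ge2\sqrt u\log2$. Conversely, $E(|W+\xi|-\frac12)_+\le EW^2/2$. Comparison with the density proportional to $\exp\{-(|y|-\frac12)_+/\sqrt u\}$ then gives $\Psi(u)\le\log(1+2\sqrt u)+\sqrt u/2$. The largest entropy at the rate $n^{-\gamma}$, $\gamma<1$, is therefore of order $\epsilon^{1-2/\gamma}$. This exceeds the order in (1) by a factor $1/\epsilon$.

PROOF OF THEOREM 1: Let $\epsilon=\sqrt2b_n/(1-\eta)$ and let $\mathcal G\subset\mathcal F_\delta$ be a finite $\epsilon$-packing set. Draw $f$ uniformly from $\mathcal G$. Let $P_f$ and $Q$ be the conditional and marginal laws of $Z^n=(Z_1,\dots,Z_n)$. Writing $q$ for conditional densities under $Q$, put

$$L=\log\frac{dP_f}{dQ}(Z^n)=\sum_{i=1}^n\Delta_i,\qquad\Delta_i=\log\frac{h(Y_i-f(X_i))}{q(Y_i\mid X_i,Z^{i-1})}.$$

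Set $\hat f_0=0$. Given $(X_i,Z^{i-1})$, observing $Y_i$ is equivalent to observing $W_i+\xi_i$, where $W_i=(f-\hat f_{i-1})(X_i)$. Since $EW_i^2\le b_{i-1}^2$, concavity gives

$$E\Delta_i=I(f;Y_i\mid X_i,Z^{i-1})\le E\,\Psi\big(E[W_i^2\mid X_i,Z^{i-1}]\big)\le\Psi(b_{i-1}^2).\tag{3}$$

Let $L^{(i)}$ be the same log likelihood ratio computed without $Z_i$. Given $f$ the observations are independent, so the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013, Theorem 3.1)) gives $\mathrm{Var}_f L\le\sum_iE_f(L-L^{(i)})^2$. By symmetry, every term equals $E_f\Delta_n^2$. Averaging over $f$ and applying Lemma 1,

$$E\,\mathrm{Var}_fL\le n\,v(\Psi(b_{n-1}^2)).\tag{4}$$

Let $r^2=b_n^2/(1-\eta)$ and $G_f=\{\|\hat f_n-f\|\le r\}$. Markov's inequality gives $P_f(G_f)\ge\eta$. By the Jensen and Cauchy–Schwarz inequalities,

$$Q(G_f)\ge E_f[e^{-L}1_{G_f}]\ge\eta\, e^{-E_f[L\mid G_f]}\ge\eta\exp\Big\{-E_fL-\sqrt{\mathrm{Var}_fL/\eta}\Big\}.\tag{5}$$

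We now use the argument of Rankin (1955). If $l$ members $f_1,\dots,f_l$ of $\mathcal G$ lie within $r$ of a function $g$, then

$$l(l-1)\epsilon^2\le\sum_{i,j}\|f_i-f_j\|^2\le2l\sum_i\|f_i-g\|^2\le l^2(1-\eta)\epsilon^2 .$$

So $l\le1/\eta$, and hence $\sum_{f\in\mathcal G}Q(G_f)\le1/\eta$. Averaging (5) over $f$ and using Jensen's inequality again, we get

$$\log|\mathcal G|\le EL+\sqrt{E\,\mathrm{Var}_fL/\eta}+2\log(1/\eta).$$

The theorem follows from (3) and (4). ∎

PROOF OF THEOREM 2(a): Apply Theorem 1 with $1-\sqrt{1-\eta}$ in place of $\eta$, and with the first $n\ge1$ such that $b_n^2\le(1-\eta)\epsilon^2/2$. The sum in that theorem equals $\Psi(A^2)+G$, where $G=\Gamma((1-\eta)\epsilon^2/2)$. As $\epsilon\to0$ we have $n\to\infty$, and monotonicity gives $n\Psi(b_{n-1}^2)\le2G$. The hypothesis gives $\log(1+K/\Psi(b_{n-1}^2))=O(\log n)$ and $\log n=o(G)$. The remaining terms are thus $o(G)$, uniformly in $\delta$. ∎

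PROOF OF COROLLARY 1: By (2), $\Psi(b_n^2)\ge\Psi(1)b_n^2$ for large $n$, so all parts of Theorem 2 apply. As $u\to0$,

$$S(u)\sim C^{1/\gamma}u^{1-1/\gamma}/(1-\gamma).$$

The limit follows from (a) and (b) on letting $\eta\to0$ and $k\to\kappa$. Each term of $\Gamma(u)$ lies between $\Psi(u)$ and $b_n^2\Psi(u)/u$. Hence $\Gamma(u)$ is of order $u^{-1/\gamma}\Psi(u)$, and (a), (c) and (2) give the stated order. ∎

## 4 Procedures that attain the bound

The construction adapts superposition coding (Cover (1972)) with threshold decoding. A regression function is a sum of codewords along a path in a tree, and larger samples decode more of the path. At any level the path may end with one codeword that uses all the remaining energy. These terminal codewords give large packing sets at every scale.

**The tree.** Fix $0<\rho<1$ and $0<\beta_0\le\min(1,A^2)$. Put

$$\beta_j=\rho^j\beta_0,\qquad w_j=\beta_j-\beta_{j+1},\qquad t_j=\#\{n\ge1:\rho b_n^2>\beta_j\},$$

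and let $j(n)=\min\{j\ge0:t_j\ge n\}$. Then

$$\beta_{j(n)}<\rho b_n^2,\qquad\beta_j\ge\rho b_n^2\ \text{ for }j<j(n),\qquad\beta_{j(n)}\ge\rho^2b_n^2\ \text{ for }n>t_0.\tag{6}$$

Let $\nu_j$ be a centered distribution with variance $w_j$. The convolution $\lambda_j=\nu_j*\nu_{j+1}*\cdots$ has variance $\beta_j$. Choose rates $r_j\ge0$ and $r_j'>0$.

The root is an inner node of level $0$. An inner node of level $j$ has children of two types:

- $\lceil e^{t_jr_j}\rceil$ inner nodes of level $j+1$, with law $\nu_j$ and rate $r_j$;
- $\lceil e^{t_jr_j'}\rceil$ leaves, with law $\lambda_j$ and rate $r_j'$.

Attach a function $W_u$ to each node $u$ other than the root, so that the variables $W_u(X)$ are independent and have the indicated laws. This is possible because $P_X$ is nonatomic. Let $f_u$ be the sum of these functions along the path from the root to $u$.

If a leaf $z$ lies below an inner node $u$ of level $j$, then $(f_z-f_u)(X)$ has law $\lambda_j$. Thus $\|f_z\|\le A$, and under $f_z$ the residual $Y'=Y-f_u(X)$ has density $h_j=h*\lambda_j$, whatever the depth of $z$. By orthogonality, the functions of any two nodes at or below $u$ are within squared distance $2\beta_j$.

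**The procedure.** Fix $\tau>0$. For each level $j$ and each type with positive rate $r$, choose a score function $s$ such that

$$Ee^{s(W,Y')}\le1\tag{7}$$

when $W$ has the law of that type and is independent of $Y'\sim h_j$. A child $u'$ of $u$ *passes* if

$$\sum_{i=1}^ns\big(W_{u'}(X_i),Y_i-f_u(X_i)\big)>(1+\tau)nr .$$

A child with rate zero never passes.

Start at the root. At an inner node of level $j<j(n)$, move to the passing child if there is exactly one, and otherwise move to the first inner child. Stop at a leaf or at an inner node of level $j(n)$, and output the function of that node.

LEMMA 2: *Suppose that for all $n\ge n_1$ there are numbers $p_{j,n}$, $j<j(n)$, with the following properties.*

*(i) Under any leaf function, consider the inner node of level $j$ on the true path, if there is one. Its true child, if of positive rate, fails to pass with probability at most $p_{j,n}$.*

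*(ii) $e^{-\tau nr}\le p_{j,n}$ for each positive $r\in\{r_j,r_j'\}$.*

*(iii) $10\sum_{j<j(n)}\beta_jp_{j,n}\le(1-\rho)b_n^2$.*

*If $2\beta_0\le b_{n_1}^2$, then for $\epsilon^2<2\beta_0$,*

$$M(\epsilon;\mathcal F_\delta)\ge\sum_{n\ge1:\ b_n^2>\epsilon^2/(2\rho^2)}\Big(r_J'+\sum_{j=j(n)}^{J-1}r_j\Big),\tag{8}$$

*where $J$ is the largest integer with $2\beta_J>\epsilon^2$. Every $n$ in this sum has $j(n)\le J$.*

PROOF: Fix a true leaf $z$ and $n\ge n_1$. Consider an inner node of level $j<j(n)$ on its path, so that $t_j<n$. For a wrong child $u'$, the variable $W_{u'}(X)$ is independent of the residual. By (7), such a child of rate $r>0$ passes with probability at most $e^{-(1+\tau)nr}$, and there are at most $2e^{nr}$ children of its type. A true child of rate zero is the only inner child, and is selected whenever no wrong child passes. Hence the decision at this node is wrong with probability at most $5p_{j,n}$.

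If the first wrong decision occurs at level $j$, the loss is at most $2\beta_j$. If none occurs, the loss is at most $\beta_{j(n)}<\rho b_n^2$. So (iii) gives $R(f_z;n;\delta)\le b_n^2$. For $n<n_1$, the loss is at most $2\beta_0\le b_n^2$. Thus every leaf function belongs to $\mathcal F_\delta$.

The leaves whose parents have level $J$ are at mutual squared distance at least $2\beta_J>\epsilon^2$. The logarithm of their number is at least

$$t_Jr_J'+\sum_{j<J}t_jr_j=\sum_{n=1}^{t_J}\Big(r_J'+\sum_{j=j(n)}^{J-1}r_j\Big).$$

Since $2\rho\beta_J\le\epsilon^2$, every $n$ in (8) satisfies $n\le t_J$. ∎

PROOF OF THEOREM 2(b): We use rare pulses of fixed height, as in Verdú (1990). Choose $k_1\in(k,\kappa)$, and then $\rho$ with $k_1\rho^2>k$ and $\rho^{-2}\le1+\eta$. Choose $a\ne0$ with $D(h(\cdot-a)\|h)>k_1a^2$.

By the Donsker–Varadhan formula, this divergence is the supremum of $Eg(a+\xi)-\log Ee^{g(\xi)}$ over bounded measurable $g$. Hence there are a bounded $g$ and $\tau>0$ with

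$$Ee^{g(\xi)}<1,\qquad Eg(a+\xi)>(1+2\tau)k_1a^2.\tag{9}$$

Let $\nu_j$ be the law of $aN-w_j/a$, where $N$ is Poisson with mean $w_j/a^2$. Then $\lambda_j$ has the same form with $\beta_j$ in place of $w_j$. For a type with variance $w\in\{w_j,\beta_j\}$, take

$$r=k_1w,\qquad s(x,y)=1\{x=a-w/a\}\,g(y+\beta_j/a).$$

We have $Y'+\beta_j/a=aN'+\xi$, where $N'$ is Poisson with mean at most $\beta_0/a^2$. So (9) implies (7) at all levels once $\beta_0$ is small.

For the true child, $N'$ is the sum of that child's count and an independent Poisson variable $N''$. For small $\beta_0$, again at all levels,

$$Es=\frac w{a^2}e^{-w/a^2}Eg(a+aN''+\xi)\ge(1+2\tau)r,\qquad Es^2\le\frac{\|g\|_\infty^2w}{a^2}.$$

Since $|s|\le\|g\|_\infty$, Bernstein's inequality bounds the probability of failing to pass by $e^{-c_1nw}$. Here $c_1\in(0,\tau k_1]$ does not depend on $j$, $n$ or $\beta_0$. Thus (i) and (ii) hold with $p_{j,n}=e^{-c_1(1-\rho)n\beta_j}$. Moreover,

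$$\sum_j\beta_jp_{j,n}\le\frac1{1-\rho}\sum_j\int_{\beta_{j+1}}^{\beta_j}e^{-c_1(1-\rho)nx}dx\le\frac1{c_1(1-\rho)^2n}.$$

So (iii) holds as soon as

$$nb_n^2\ge\frac{10}{c_1(1-\rho)^3}.\tag{10}$$

Choose $n_1$ so that (10) holds for $n\ge n_1$, and then take $\beta_0$ small enough for Lemma 2 to apply.

The summand in (8) equals $k_1\beta_{j(n)}$. By (6), it is at least $k_1\rho^2b_n^2$ for $n>t_0$. Therefore

$$M(\epsilon;\mathcal F_\delta)\ge k_1\rho^2S\big(\epsilon^2/(2\rho^2)\big)-O(1).$$

As $S(u)\to\infty$ when $u\to0$, the claim follows. ∎

PROOF OF THEOREM 2(c): Take $\rho=1/2$ and $\tau=1$. Choose $\nu_j$ with $\mathrm{Ent}(h*\nu_j)-\mathrm{Ent}(h)\ge\Psi(w_j)/2$. It can be taken centered with variance exactly $w_j$, since translation and further convolution do not reduce entropy. For the same reason, $e_j=\mathrm{Ent}(h_j)-\mathrm{Ent}(h)$ is nonincreasing, and $e_j\ge\Psi(\beta_j)/4$ by (2).

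Use the score $\log\{h(y-x)/h_j(y)\}$ for leaves and $\log\{h_{j+1}(y-x)/h_j(y)\}$ for inner children. Both satisfy (7). For a true child their means are $e_j$ and $d_j=e_j-e_{j+1}$ respectively. Set

$$r_j'=\frac{e_j}3,\qquad r_j=\frac{d_j}3\,1\Big\{d_j\ge\frac{e_j}{4(j+1)^2}\Big\}.$$

A true child of positive rate whose score has mean $d$ fails only if its total score is at most $2nd/3$. Lemma 1 applies to the score. Chernoff's bound with parameter $d/(6v(d))$ shows that the failure probability is at most

$$\exp\{-nd^2/(36v(d))\},\tag{11}$$

which also exceeds $e^{-nd/3}$.

Put $\ell_n=\log(1/b_n^2)$. In this paragraph, all constants and the meaning of "large $n$" are independent of $\beta_0$. For large $n$ and $j<j(n)$, (6) gives $2^{-j}\ge\beta_j\ge b_n^2/2$, so $j+1=O(\ell_n)$. Every mean $d$ with a positive rate therefore satisfies $d\ge c_2\Psi(b_n^2)/\ell_n^2$. Since $\Psi(b_n^2)\ge\Psi(1)b_n^2$, we also have $\log(1+K/d)=O(\ell_n)$. By (11), (i) and (ii) hold with

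$$p_{j,n}=\exp\{-c_3n\Psi(b_n^2)/\ell_n^3\}.$$

By hypothesis this is $o(b_n^2)$. Since $\sum_j\beta_j\le2$, (iii) holds for large $n$. Lemma 2 then applies for small $\beta_0$.

For $n>t_0$, the summand in (8) is at least

$$\frac{e_{j(n)}}3\Big(1-\sum_{j\ge0}\frac1{4(j+1)^2}\Big)\ge\frac{e_{j(n)}}6\ge\frac{\Psi(b_n^2)}{96},$$

by (2) and (6). Thus $M(\epsilon;\mathcal F_\delta)\ge\Gamma(2\epsilon^2)/96-O(1)$. This suffices because $\Gamma(2\epsilon^2)\to\infty$. ∎

## 5 The parametric rate

In this section $b_n^2=C/n$ and $P_X$ is nonatomic. The natural measure of size is now the Minkowski dimension. Define

$$\underline d(C)=\sup_\delta\liminf_{\epsilon\to0}\frac{M(\epsilon;\mathcal F_\delta)}{\log(1/\epsilon)},$$

and define $\overline d(C)$ in the same way with the upper limit.

Let $\mathrm{mmse}(s)$ be the Bayes squared error risk for estimating a uniform random sign $U$ from $\sqrt sU+\zeta$, where $\zeta$ is an independent standard normal variable. Put $C_*=\sup_{s>0}s\,\mathrm{mmse}(s)$. Numerically, $C_*\approx0.48$.

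THEOREM 3:

*(a) For every error density as in Section 2, $\overline d(C)\le2\kappa C$, and $\underline d(C)/C\to2\kappa$ as $C\to\infty$.*

*(b) For standard normal errors, $\underline d(C)=\overline d(C)=C$ for every real $C\ge1$.*

*(c) For standard normal errors, every $\mathcal F_\delta$ is finite if $C<C_*$, whereas $\underline d(C)>0$ if $C>C_*$.*

REMARKS:

1. Smooth parametric families have integer dimension. To obtain all real values in (b), we use the fractional Brownian design of McKeague and Sen (2010). The proof combines posterior tail bounds in the style of Ibragimov and Hasminskii (1981) with the differentiation argument of Guo, Shamai and Verdú (2005). Novikov, Kordzakhia and Ling (2014) study Pitman estimators in the limiting experiment.

2. A Bayesian counterpart of the upper bound for normal errors is the relation between information dimension and MMSE dimension in Wu and Verdú (2011).

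3. We do not determine the exact dimension for $C_*\le C<1$.

PROOF OF (a): For $\kappa<\infty$, apply Theorem 1 with $\eta=1/2$ and $n=\lceil8C/\epsilon^2\rceil$. By (2),

$$M(\epsilon;\mathcal F_\delta)\le2\kappa C\log(1/\epsilon)+O\big(\sqrt{\log(1/\epsilon)}\big).$$

The proof of Theorem 2(b) needs only (10) for large $n$. For fixed $k<\kappa$ this holds when $C$ is large. Since $S(u)\sim C\log(1/u)$, we then have $\underline d(C)\ge2kC$. ∎

PROOF OF (b): By (a), only the lower bound is needed. For $C=1$, use constant functions and the sample mean.

For $C>1$, fix $H\in(1/C,1)$. Let $B$ be two-sided fractional Brownian motion of index $H$, with covariance $\Sigma$. Since $P_X$ is nonatomic, there are functions $f_\theta$, $\theta\in\mathbb R$, such that the path $\theta\mapsto f_\theta(X)$ is continuous and has the law of $B$. Then $\|f_\theta-f_{\theta'}\|=|\theta-\theta'|^H$. Let $\hat f_n$ be the posterior mean of $f_\theta$ under Lebesgue measure on $\mathbb R$, set to zero where it is undefined.

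Fix the true $\theta$, and put

$$V(w)=\big(f_{\theta+n^{-1/(2H)}w}(X_i)-f_\theta(X_i)\big)_{i\le n}.$$

This process has the law of $n^{-1/2}(B_1,\dots,B_n)$, where the $B_i$ are independent copies of $B$. With $\xi$ now denoting the error vector, the posterior $\mu$ of $w$ has density proportional to

$$\Lambda(w)=\exp\{\xi\cdot V(w)-|V(w)|^2/2\}.$$

Step 1 below shows that $\mu$ and the posterior mean are well defined for large $n$. Then

$$nE\|\hat f_n-f_\theta\|^2=E\iint\Sigma(w,w')\,\mu(dw)\mu(dw'),\tag{12}$$

which does not depend on $\theta$.

*Step 1: posterior moments.* For integers $l$, let $I_l=\int_l^{l+1}\Lambda$. By Jensen's inequality,

$$EI_0^{-1/2}\le\int_0^1Ee^{3|V(w)|^2/8}dw\le Ee^{3\zeta^2/8}=2.$$

For $l\ne0$, put

$$\omega=\sup_{l\le w\le l+1}|V(w)-V(l)|,\qquad r=(|V(l)|-\omega)_+,\qquad y=\frac{rV(l)}{2|V(l)|}.$$

Then $y\cdot V(w)\ge r^2/2$ on $[l,l+1]$, and so

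$$E[I_l^{1/2}\mid V]\le\big(E[I_le^{-y\cdot\xi}\mid V]\,E[e^{y\cdot\xi}\mid V]\big)^{1/2}\le e^{-r^2/8}.$$

We have $r\ge|l|^{H/2}$ unless $\omega>|l|^{H/2}$ or $|V(l)|<2|l|^{H/2}$. Each moment of $\omega$ is bounded uniformly in $n$ and $l$. Also $|V(l)|^2$ is distributed as $|l|^{2H}\chi_n^2/n$, and $E(\chi_n^2/n)^{-12/H}$ is bounded for large $n$. Markov's inequality therefore gives $EI_l^{1/2}\le c_4|l|^{-12}$, uniformly for large $n$.

It follows that $E|\log\int\Lambda|<\infty$. Moreover, by the Cauchy–Schwarz inequality,

$$E\mu([l,l+1])\le E(I_l/I_0)^{1/4}\le\sqrt{2c_4}\,|l|^{-6}.$$

Hence $E\int(1+|w|)^4d\mu$ is bounded for large $n$.

*Step 2: the error at the design points.* Define $\Lambda_t$ and $\mu_t$ by replacing $V$ with $\sqrt tV$. Let $\mu_{t,T}$ be $\mu_t$ conditioned on $[-T,T]$. Differentiation and Gaussian integration by parts in $\xi$ give

$$\frac d{dt}E\log\int_{-T}^T\Lambda_t=E\int\Big(\frac{\xi\cdot V}{2\sqrt t}-\frac{|V|^2}2\Big)d\mu_{t,T}=-\frac12E\Big|\int V\,d\mu_{t,T}\Big|^2 .$$

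Both operations are justified because $\sup_{[-T,T]}|V|$ has all moments.

Integrate over $1\le t\le2$ and let $T\to\infty$. Since $\sqrt tV(\cdot)$ has the law of $V(t^{1/(2H)}\,\cdot)$ and $|V(w)|=O(1+|w|)$ almost surely, Step 1 shows that $V$ is almost surely $\mu_t$-integrable. Monotone convergence and Fatou's lemma yield

$$E\log\int\Lambda_1-E\log\int\Lambda_2\ge\frac12\int_1^2E\Big|\int V\,d\mu_t\Big|^2dt.$$

By the same scaling, the left side equals $(\log2)/(2H)$, and the integrand on the right equals $t^{-1}E|\int V\,d\mu|^2$. Therefore

$$E\Big|\int V\,d\mu\Big|^2\le\frac1H.\tag{13}$$

*Step 3: the $L_2$ error.* Let

$$\Omega_n=\sup_{w,w'}\frac{|V(w)\cdot V(w')-\Sigma(w,w')|}{(1+|w|)(1+|w'|)}.$$

Since $H<1$, the function $B(w)/(1+|w|)$ is a Gaussian element of $C_0(\mathbb R)$, and its norm has all moments. Thus $\Omega_n$ is distributed as the norm of an average of $n$ centered, square integrable, i.i.d. elements of the separable Banach space $C_0(\mathbb R^2)$. The law of large numbers in that space gives $E\Omega_n^2\to0$.

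The right side of (12) differs from the left side of (13) by at most

$$(E\Omega_n^2)^{1/2}\Big(E\int(1+|w|)^4d\mu\Big)^{1/2},$$

which tends to zero. As $1/H<C$, there is an $n_1$ such that the risk is at most $C/n$ for all $\theta$ and all $n\ge n_1$.

For $n<n_1$, use the zero estimator. Then $\mathcal F_\delta$ contains every $f_\theta$ with $|\theta|^{2H}\le\min(A^2,C/n_1)$. This set has dimension $1/H$. Now let $1/H$ increase to $C$. ∎

PROOF OF (c): The posterior mean of $U$ given the observation $y$ is $\tanh(\sqrt sy)$. Integrating the posterior variance gives $\mathrm{mmse}(s)=e^{-s/2}E\,\mathrm{sech}(\sqrt s\zeta)$. The function $\mathrm{sech}$ is the characteristic function of a random variable $T$. Hence $\mathrm{mmse}(s)=Ee^{-s(1+T^2)/2}$ is continuous and convex.

Let $C<C_*$, and let $f,g\in\mathcal F_\delta$ with $\|f-g\|=2r>0$. Under the uniform prior on $\{f,g\}$, the Bayes risk is

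$$r^2E\,\mathrm{mmse}\Big(\tfrac14\sum_{i\le n}(f-g)^2(X_i)\Big)\ge r^2\,\mathrm{mmse}(nr^2).$$

Thus $nr^2\,\mathrm{mmse}(nr^2)\le C$ for all $n$. The set $\{s>0:s\,\mathrm{mmse}(s)>C\}$ contains an open interval, and no multiple of $r^2$ lies in it. So $r^2$ is at least its length. The set $\mathcal F_\delta$ is therefore uniformly separated, and is finite by Theorem 1.

Now let $C>C_*$. For $0<\alpha\le1/8$, consider constant functions with values in the Cantor set $\Theta=\{\sum_{i\ge0}\pm\alpha^i\}$. The sample mean is $\bar Y=\theta+\zeta/\sqrt n$. Choose $j\ge0$ such that $x=\sqrt n\alpha^j$ lies in $(\alpha^{3/4},\alpha^{-1/4}]$. Let $\hat c$ be the partial sum $\sum_{i<j}\pm\alpha^i$ nearest to $\bar Y$, and put

$$\hat\theta=\hat c+\alpha^j\tanh\{n\alpha^j(\bar Y-\hat c)\}.$$

Distinct partial sums are at least $\alpha^{j-1}$ apart, and the true one is within $2\alpha^j$ of $\theta$. So $\hat c$ can be wrong only if $|\zeta|\ge x/(4\alpha)\ge\alpha^{-1/4}/4$. In that case $\sqrt n|\hat\theta-\theta|\le2|\zeta|+3x\le4|\zeta|$.

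Suppose $\hat c$ is correct, and let $U$ be the sign of $\alpha^j$ in $\theta$. Since $\tanh$ is 1-Lipschitz, $\sqrt n(\hat\theta-\theta)$ differs from $x\{\tanh(x^2U+x\zeta)-U\}$ by at most $2\alpha x(1+x^2)\le4\alpha^{1/4}$. The latter variable has second moment $x^2\,\mathrm{mmse}(x^2)\le C_*$. Consequently, for all $n$ and all $\theta\in\Theta$,

$$nE(\hat\theta-\theta)^2\le(\sqrt{C_*}+4\alpha^{1/4})^2+16E\big[\zeta^21\{|\zeta|\ge\alpha^{-1/4}/4\}\big].$$

This is at most $C$ for small $\alpha$. Translate $\Theta$ and the estimator so that $0\in\Theta$. Then $\Theta\cap[-A,A]$ lies in $\mathcal F_\delta$ and has dimension $\log2/\log(1/\alpha)>0$. ∎

## 6 An implication for minimax risks

Entropy of order $\epsilon^{-p}$ rules out minimax rates faster than $n^{-2/(2+p)}$ (Yang and Barron (1999)). Theorem 2 supplies the best constant in this implication. Write $R(\mathcal G;n)$ for the minimax risk of a class $\mathcal G$.

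COROLLARY 2: *Let $\kappa<\infty$, $p>0$ and $\gamma=2/(2+p)$. If $\mathcal G$ is bounded in $L_2(P_X)$ and $\limsup_{\epsilon\to0}\epsilon^pM(\epsilon;\mathcal G)\ge L>0$, then*

$$\limsup_{n\to\infty}n^\gamma R(\mathcal G;n)\ge\frac12\Big(\frac{2(1-\gamma)L}{\kappa}\Big)^\gamma .$$

*For nonatomic $P_X$ the right side cannot be increased, even among classes with $M(\epsilon;\mathcal G)\ge L\epsilon^{-p}$ for all small $\epsilon$.*

PROOF: Let $C$ exceed the left side. Then $\mathcal G\subset\mathcal F_\delta$ for some $A$, some $\delta$, and a nonincreasing sequence with $b_n^2=Cn^{-\gamma}$ for large $n$. Changing finitely many terms does not affect the asymptotics of $S$. Since $p=2(1-\gamma)/\gamma$, Theorem 2(a) gives $L\le\kappa(2C)^{1/\gamma}/(2(1-\gamma))$. Solving for $C$ proves the inequality.

Conversely, let $C$ exceed the right side and take $b_n^2=Cn^{-\gamma}$. Theorem 2(b), with $k$ near $\kappa$ and $\eta$ small, gives a class $\mathcal F_\delta$ whose entropy is at least $L\epsilon^{-p}$ for all small $\epsilon$. Its minimax risk is at most $Cn^{-\gamma}$ by definition. ∎

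## References

T. Allard (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

A.R. Barron and N. Hengartner (1998). Information theory and superefficiency. *Ann. Statist.*, **26**, 1800–1825.

S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

T.M. Cover (1972). Broadcast channels. *IEEE Trans. Inform. Theory*, **18**, 2–14.

S. Efromovich (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.*, **24**, 1126–1144.

D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

I.A. Ibragimov and R.Z. Hasminskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

G. Kerkyacharian and D. Picard (2002). Minimax or maxisets? *Bernoulli*, **8**, 219–253.

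J. Liu, R. van Handel and S. Verdú (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, **2**, 103–163.

I.W. McKeague and B. Sen (2010). Fractals with point impact in functional linear regression. *Ann. Statist.*, **38**, 2559–2586.

A. Novikov, N. Kordzakhia and T. Ling (2014). On moments of Pitman estimators: the case of fractional Brownian motion. *Theory Probab. Appl.*, **58**, 601–614.

Y. Polyanskiy and S. Verdú (2014). Empirical distribution of good channel codes with nonvanishing error probability. *IEEE Trans. Inform. Theory*, **60**, 5–21.

A. Prasadan and M. Neykov (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

R.A. Rankin (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, **2**, 139–144.

R. Venkataramanan and O. Johnson (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electron. J. Statist.*, **12**, 1126–1149.

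S. Verdú (1990). On channel capacity per unit cost. *IEEE Trans. Inform. Theory*, **36**, 1019–1030.

Y. Wu and S. Verdú (2011). MMSE dimension. *IEEE Trans. Inform. Theory*, **57**, 4857–4879.

Y. Yang (2007). How powerful can any regression learning procedure be? *Proc. 11th International Conference on Artificial Intelligence and Statistics*.

Y. Yang and A.R. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.

B. Zhao and Y. Yang (2023). Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
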